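# Normality of the Maximum Principle and the Lavrentiev Phenomenon under State Constraints without Inward Pointing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normality of the state constrained maximum principle is usually derived from an inward pointing condition. We study what remains true without one. The constraint set is wedged, and the data are measurable in time and differentiable in the state, with a Tonelli–Morrey bound. For almost every initial state, we prove that each local minimizer has a normal multiplier, unless it has a nontrivial abnormal one vanishing at both end points. An outward pointing condition, for instance, excludes this exception. Up to the same exception, and given one control with bounded velocity and cost, the Lavrentiev gap is confined to countably many Lipschitz hypersurfaces of initial states. Both results extend to nonsingular trajectories of two-point problems. Finally, for prox-regular constraints, $C^{1,1}$ Hamiltonians and a free right end point, the non-strict viability inequality gives normality at every interior initial state. This fails for $C^{1,\alpha}$ Hamiltonians with $\alpha<1$.

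## 1. Introduction

We are concerned with the control system
$$x'(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e. in }[0,1],\tag{1.1}$$
subject to
$$x(t)\in K\quad\forall t\in[0,1],\qquad Ex:=E(x(0),x(1))=y.\tag{1.2}$$
Here $K\subset\mathbb R^n$ is closed, $E:\mathbb R^{2n}\to\mathbb R^d$ is linear and $y\in\mathbb R^d$ is the boundary datum. The main cases are the *initial value problem*, $Ex=x(0)$, and the *two-point problem*, $Ex=(x(0),x(1))$. Problem $(P_y)$ is to minimize
$$J(x,u):=\varphi(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt$$
under (1.1) and (1.2). We denote its infimum by $V(y)$.

For $\lambda\in\{0,1\}$ let $H_\lambda(t,x,q):=\sup_{u\in U(t)}\{\langle q,f(t,x,u)\rangle-\lambda L(t,x,u)\}$. Along a solution $(\bar x,\bar u)$ of (1.1), (1.2), write $A(t):=f_x(t,\bar x(t),\bar u(t))$. A *multiplier* consists of $\lambda\in\{0,1\}$, $\zeta\in\mathbb R^d$, an absolutely continuous $p$, a finite nonnegative Borel measure $\mu$, and a Borel map $\nu$ such that, $\mu$-a.e., $\nu(t)$ is a unit vector of Clarke's normal cone $N_K(\bar x(t))$. With $q(t):=p(t)+\int_{[0,t]}\nu\,d\mu$, they must satisfy
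$$-p'=A^*q-\lambda L_x(t,\bar x,\bar u)\quad\text{a.e.},\tag{1.3}$$
$$\langle q,\bar x'\rangle-\lambda L(t,\bar x,\bar u)=H_\lambda(t,\bar x,q)\quad\text{a.e.},\tag{1.4}$$
$$(p(0),-q(1))=\lambda\nabla\varphi(\bar x(0),\bar x(1))+E^*\zeta.\tag{1.5}$$
The multiplier is *normal* if $\lambda=1$. It is *abnormal* if $\lambda=0$ and $(\mu,\zeta)\ne0$. We call $(\bar x,\bar u)$ normal if it has a normal multiplier.

Frankowska and Tonon [14] deduce normality from the existence of *inward pointing trajectories* with suitable end values. These solve
$$w'(t)\in A(t)w(t)+\mathcal T(t),\qquad w(t)\in\operatorname{Int}C_K(\bar x(t)),\tag{1.6}$$
where $C_K$ is Clarke's tangent cone and $\mathcal T(t)$ is the closed convex cone generated by $f(t,\bar x(t),U(t))-\bar x'(t)$. For a free right end point they construct such trajectories under an inward pointing condition. They then conclude that minimizers of coercive problems are Lipschitz, which rules out the Lavrentiev phenomenon.

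Many systems satisfy no inward pointing condition. There may be states from which leaving $K$ is inevitable, as for a vehicle with bounded acceleration that approaches a wall. Minimizers that are neither normal nor Lipschitz then exist. We prove three results about this situation, under Assumption (H) of Section 2.

First, for almost all boundary data, the end values of $w$ need not be prescribed. System (1.6) has no solution on $[0,1]$ exactly when there is an abnormal multiplier with $\mu\neq0$ and $p(0)=q(1)=0$. We call this a *bottleneck*. By Theorem 4.1, for almost every initial state, every local minimizer without a bottleneck is normal. The same holds for nonsingular minimizers of two-point problems. The constraint set and the dynamics stay fixed, and neither convexity nor coercivity is assumed.

Second, the Lavrentiev phenomenon is rarer still. Suppose that some control has bounded velocity and cost. If $y$ avoids a countable union of Lipschitz hypersurfaces, every nonsingular trajectory without a bottleneck can be approximated, together with its cost, by Lipschitz trajectories in $\operatorname{Int}K$ with the same datum (Theorem 5.1).

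Section 6 excludes bottlenecks for several classes of systems. One consists of the systems satisfying the *outward* pointing condition of [14]. Another consists of fully actuated mechanical systems with bounded forces that can be held at rest, moving among arbitrary Lipschitz obstacles, the duration being free or part of the datum. Examples show that neither the exceptional sets nor the hypothesis on bottlenecks can be dropped.

Third, for smooth Hamiltonians the classical inward pointing inequality need not be strict. Suppose that $K$ is prox-regular, that $H_0$ is $C^{1,1}$ near the inner normals, and that $H_0(t,x,-\nu)\ge0$ for $\nu\in N_K(x)$. Then the initial value problem has no abnormal multiplier when $y\in\operatorname{Int}K$ (Theorem 7.1). This is false for $C^{1,\alpha}$ Hamiltonians with $\alpha<1$.

We now turn to earlier work. Inward pointing conditions go back to Soner [22]. Apart from Slater's condition for convex problems, the verifiable criteria for normality or non-degeneracy known to us rest on strict pointing or controllability assumptions; see [2, 3, 6, 10, 11, 14, 15]. A condition involving Lie brackets is used in [8] to approximate trajectories. The Hamilton–Jacobi theory has been developed under outward pointing [13] and without controllability [1], but those papers do not address normality.

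Clarke [7] proved calmness, and hence normality, for almost all perturbations of the right-hand sides of inequality constraints. That argument moves $K$, so it says nothing about a given constraint set. Restricting a value function to lines and applying a theorem of Denjoy–Young–Saks type is an idea found in Rifford's work [20] on the minimizing Sard conjecture, where there are no state constraints. Our proof of Theorem 4.1 owes to both. Sard's theorem itself is not available for end-point maps [17]. For exit time problems without state constraints, rectifiability of the set of non-Lipschitz points is studied in [5, 9]. Theorem 7.1 was suggested by the convexity of small-time reachable sets, due to Pliś [19].

Section 2 collects the assumptions and some classical tools. Section 3 relates (1.6) to multipliers. The first two theorems are proved in Sections 4 and 5 and applied in Section 6. Section 7 treats the viability inequality. A construction of perturbed trajectories is postponed to Section 8.

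## 2. Notations and Preliminaries

We write $B$ for the closed unit ball. A closed set $K$ is *wedged* if $\operatorname{Int}C_K(x)\ne\emptyset$ for all $x\in K$. Recall (see [14, Section 2]) that $v\in\operatorname{Int}C_K(x)$ if and only if, for some $\varepsilon>0$,
$$z+[0,\varepsilon](v+\varepsilon B)\subset K\qquad\forall z\in K\cap(x+\varepsilon B).\tag{2.1}$$
Hence $\{(x,v):v\in\operatorname{Int}C_K(x)\}$ is open in $K\times\mathbb R^n$. For wedged $K$ it follows that $N_K$ has closed graph.

The following assumption is in force throughout.

**Assumption (H):**

i) $K$ is closed and wedged, and $U(\cdot)$ is measurable with nonempty closed values in $\mathbb R^m$;

ii) $f$ and $L\ge0$ are measurable in $t$, continuous in $(x,u)$ and differentiable in $x$, and $\varphi$ is differentiable;

iii) for every $R>0$ there is $C_R$ such that $|f_x|+|L_x|\le C_R(1+|f|+L)$ whenever $|x|\le R$ and $u\in U(t)$.

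For a measurable selection $u$ of $U$, set $k_u(t):=1+|f(t,0,u(t))|+L(t,0,u(t))$. Let $\mathcal U$ be the set of selections with $k_u\in L^1$. Gronwall's lemma along segments shows that $(1+|f|+L)(t,x,u(t))$ is comparable to $k_u(t)$ for bounded $x$. In particular,
$$(|f|+L+|f_x|+|L_x|)(t,x,u(t))\le C'_R\,k_u(t)\qquad\text{for }|x|\le R.\tag{2.2}$$

A *process* is a solution $(x,u)$ of (1.1) with $x\in W^{1,1}$ and finite cost; equivalently, with $u\in\mathcal U$. It is *viable* if $x([0,1])\subset K$ and *interior* if $x([0,1])\subset\operatorname{Int}K$. Local minimizers are understood with respect to the $W^{1,1}$ norm of $x$. Strong local minimizers are therefore included.

The next two lemmas are versions of classical facts [21, Chapter IX].

**Lemma 2.1.** *Let $W:\mathbb R^d\to[-\infty,+\infty]$ be Lebesgue measurable and let $\xi\ne0$. The points $y$ at which $W$ is finite and*
$$\lim_{s\to0+}\frac{W(y+s\xi)-W(y)}s=-\infty\tag{2.3}$$
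*form a null set.*

*Proof.* Let $S$ be the set of points $y$ such that $W(y)$ is finite and, for each $M\in\mathbb N$, there is $j\in\mathbb N$ with $W(y+s\xi)\le W(y)-Ms$ for a.e. $s\in(0,1/j)$. It contains the points in question and is measurable by Fubini's theorem.

Suppose that $S$ is not null. By Lusin's theorem it contains a compact set $S_1$ of positive measure on which $W$ is continuous and a single $j$ works for $M=1$. We may assume $\operatorname{diam}S_1<|\xi|/j$. Some line parallel to $\xi$ meets $S_1$ in a set of positive length. Let $S_2$ be the set of density points of this intersection.

By continuity, $W$ is nonincreasing on $S_2$ in the direction $\xi$. So it agrees on $S_2$ with a monotone function, which has a finite derivative at almost every point of $S_2$. This contradicts $S_2\subset S$. □

A *Lipschitz hypersurface* is the graph of a Lipschitz function over a hyperplane.

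**Lemma 2.2.** *Let $G\subset\mathbb R^d$. Consider the points $y\notin G$ for which there are $\xi\in\mathbb R^d$ and $\delta>0$ with $y+\varepsilon(\xi+\delta B)\subset G$ for all $\varepsilon\in(0,\delta)$. They lie on countably many Lipschitz hypersurfaces.*

*Proof.* We may take $\xi$ and $\delta$ rational, and $|\xi|>\delta$ because $y\notin G$. Take two such points with the same $(\xi,\delta)$, at distance less than $\delta(|\xi|-\delta)$. They cannot differ by an element of the cone $(0,\infty)(\xi+\delta B)$. Thus every set of such points with small diameter is a Lipschitz graph over a subset of $\xi^\perp$. □

**Theorem 2.3** (Browder [4]). *Let $D$ be a nonempty compact convex subset of a Euclidean space and let $\Phi:[0,\varepsilon_0]\times D\to D$ be continuous. Then $\{(\varepsilon,b):\Phi(\varepsilon,b)=b\}$ has a connected subset that projects onto $[0,\varepsilon_0]$.*

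## 3. Inward Pointing Trajectories with Free End Points

Fix a viable process $(\bar x,\bar u)$. Let $\mathcal S$ be the convex cone of absolutely continuous solutions of $w'\in Aw+\mathcal T(t)$ on $[0,1]$, and set
$$\mathcal C:=\{w\in C([0,1];\mathbb R^n):\ w(t)\in\operatorname{Int}C_K(\bar x(t))\ \ \forall t\in[0,1]\}.$$

**Definition 3.1.** The *reachable cone* of $(\bar x,\bar u)$ is $\mathcal R:=\{Ew:w\in\mathcal S\cap\mathcal C\}$. The process has a *bottleneck* if it has an abnormal multiplier with $\mu\ne0$ and $p(0)=q(1)=0$. It is *nonsingular* if $\{Ew:w\in\mathcal S\}$ spans $\mathbb R^d$.

Bottlenecks do not depend on $E$, and nonsingularity does not depend on $K$. Every process is nonsingular for the initial value problem.

**Lemma 3.2.** *The set $\mathcal C$ is a nonempty open convex cone. Moreover:*

i) *for each compact $\mathcal D\subset\mathcal C$ there is $\varepsilon>0$ such that $\bar x(t)+s(w(t)+\varepsilon B)\subset\operatorname{Int}K$ for all $w\in\mathcal D$, $t\in[0,1]$ and $s\in(0,\varepsilon]$;*

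ii) *a continuous linear functional that is nonpositive on $\mathcal C$ has the form $w\mapsto\int\langle\nu,w\rangle d\mu$, where $|\nu(t)|=1$ and $\nu(t)\in N_K(\bar x(t))$ $\mu$-a.e.*

*Proof.* Openness and i) follow from (2.1) by compactness. A partition of unity gives an element of $\mathcal C$.

For ii), represent the functional as $\nu\,d\mu$ with $|\nu|=1$. For $e\in\mathbb Q^n$, the set $I_e:=\{t:e\in\operatorname{Int}C_K(\bar x(t))\}$ is relatively open. If $\chi\ge0$ is continuous and supported in $I_e$, then $\chi e\in\overline{\mathcal C}$. Hence $\langle\nu,e\rangle\le0$ $\mu$-a.e. on $I_e$. Since this holds for all rational $e$, we obtain ii). □

A *variation* is a pair $(w,\ell)$ determined by $w(0)\in\mathbb R^n$ and by finitely many $c_j\ge0$ and $v_j\in\mathcal U$, as follows. Put
$$v:=\sum_jc_j\big(f(t,\bar x,v_j)-\bar x'\big),\qquad v^0:=\sum_jc_j\big(L(t,\bar x,v_j)-L(t,\bar x,\bar u)\big).$$
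Then $w'=Aw+v$ and
$$\ell:=\langle\nabla\varphi,(w(0),w(1))\rangle+\int_0^1\big(\langle L_x,w\rangle+v^0\big)dt,$$
the derivatives being evaluated along $(\bar x,\bar u)$. The variations form a convex cone $\mathcal V$. Let $\mathcal V^+$ consist of those with $w\in\mathcal C$.

**Lemma 3.3.** *Let $\lambda\in\{0,1\}$ and $\zeta\in\mathbb R^d$.*

i) *Let $\nu\,d\mu$ be a vector measure such that*
$$\lambda\ell+\langle\zeta,Ew\rangle+\int_{[0,1]}\langle\nu,w\rangle d\mu\ge0\qquad\forall(w,\ell)\in\mathcal V.\tag{3.1}$$
*Then (1.3)–(1.5) hold for some $p$.*

ii) *Every element of $\mathcal S$ is a uniform limit of first components of variations.*

iii) *If $\mathcal R\ne\emptyset$ and $\lambda\ell+\langle\zeta,Ew\rangle\ge0$ on $\mathcal V^+$, then there is a multiplier with these $\lambda$ and $\zeta$.*

*Proof.* i) Write $(\pi_0,\pi_1):=\lambda\nabla\varphi+E^*\zeta$, and define $p$ by (1.3) and $q(1)=-\pi_1$. After integration by parts, the left side of (3.1) equals
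$$\langle\pi_0-p(0),w(0)\rangle-\int_0^1\big(\langle q,v\rangle-\lambda v^0\big)dt.\tag{3.2}$$
As $w(0)$ is arbitrary, $p(0)=\pi_0$. Take measurable selections $u_i$ whose values are dense in $U(t)$. Test (3.2) with the controls equal to $u_i$ on a measurable set where $k_{u_i}$ is bounded, and to $\bar u$ elsewhere. This gives (1.4).

ii) Suppose that a vector measure satisfies (3.1) with $\lambda=0$ and $\zeta=0$. By i), $p(0)=0$ and $q(t)$ is polar to $\mathcal T(t)$ a.e. Formula (3.2) remains valid for $w\in\mathcal S$, so the measure is nonnegative on $\mathcal S$. The Hahn–Banach theorem gives the claim.

iii) By ii), $\mathcal V^+\ne\emptyset$. The open convex cone $\mathcal C\times(-\infty,0)$ is disjoint from the convex cone
$$\{(w,\lambda\ell+\langle\zeta,Ew\rangle):(w,\ell)\in\mathcal V\}.$$
Choose a functional $(\Theta,\alpha)$ that is negative on the first cone and nonnegative on the second. Then $\alpha\ge0$ and $\Theta\le0$ on $\mathcal C$. Since $\mathcal V^+\ne\emptyset$, we cannot have $\alpha=0$. Normalize to $\alpha=1$, and apply Lemma 3.2 ii) and part i). □

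By ii), the convex set $\{Ew:(w,\ell)\in\mathcal V^+\}$ is dense in $\mathcal R$. It therefore contains the relative interior of $\mathcal R$.

**Proposition 3.4.**

i) *$\mathcal R=\emptyset$ if and only if the process has a bottleneck.*

ii) *$\operatorname{Int}\mathcal R\ne\emptyset$ if and only if the process is nonsingular and has no bottleneck.*

iii) *If the process has no abnormal multiplier, then $\mathcal R=\mathbb R^d$.*

*Proof.* i) If $\mathcal S\cap\mathcal C=\emptyset$, separate these cones and apply Lemmas 3.2 ii) and 3.3 i) with $\lambda=0$, $\zeta=0$. Conversely, for a bottleneck the integral $\int\langle\nu,w\rangle d\mu$ is negative on $\mathcal C$, while (3.2) makes it nonnegative on $\mathcal S$.

ii) If $w_0\in\mathcal S\cap\mathcal C$ and $w\in\mathcal S$, then $w_0+sw\in\mathcal S\cap\mathcal C$ for small $s>0$. So a nonempty $\mathcal R$ has the same span as $E\mathcal S$. A convex cone has interior points exactly when it spans the space.

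iii) By i), $\mathcal R\ne\emptyset$. If $\mathcal R\ne\mathbb R^d$, some $\zeta\ne0$ is nonnegative on $\mathcal R$. Lemma 3.3 iii) then gives an abnormal multiplier. □

The next lemma realizes variations by processes. It is proved in Section 8.

**Lemma 3.5.** *Let $(w_i,\ell_i)\in\mathcal V^+$ for $i=1,\dots,r$. There are processes $(x_a,u_a)$, defined for small $a\in\mathbb R^r_+$ and equal to $(\bar x,\bar u)$ at $a=0$, with the following properties:*

i) *$a\mapsto(x_a,J(x_a,u_a))$ is continuous into $W^{1,1}\times\mathbb R$, and $(x_a,u_a)$ is interior for $a\ne0$;*

ii) $\big\|x_a-\bar x-\sum a_iw_i\big\|_\infty+\big|J(x_a,u_a)-J(\bar x,\bar u)-\sum a_i\ell_i\big|=o(|a|)$;

iii) *all the $k_{u_a}$ are bounded by one function $k\in L^1$, and the measure of $\{u_a\ne u_{a'}\}$ tends to zero as $a'\to a$.*

## 4. Normality for Almost All Boundary Data

**Theorem 4.1.** *Assume (H). There is a Lebesgue null set $\mathcal N\subset\mathbb R^d$ such that, for $y\notin\mathcal N$, every nonsingular local minimizer of $(P_y)$ without a bottleneck is normal. The same holds for every local minimizer whose reachable cone is a hyperplane.*

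*In particular, for almost every initial state, each local minimizer of the initial value problem is normal or has a bottleneck.*

For an open set $O\subset W^{1,1}$, let $V_O(y)$ be the infimum of $(P_y)$ under the additional restriction $x\in O$. The main step is to show that a failure of normality forces an infinite slope of $V_O$, along any line transversal to $\mathcal R$.

**Lemma 4.2.** *Let $(\bar x,\bar u)$ attain $V_O(y)$, and let $\xi\in\mathbb R^d$ satisfy $\mathcal R+\mathbb R\xi=\mathbb R^d$. If $(\bar x,\bar u)$ is not normal, then $\xi\ne0$, and $V_O$ satisfies (2.3) at $y$ in one of the directions $\xi$, $-\xi$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\xi^\perp$. The set $\{\Pi Ew:(w,\ell)\in\mathcal V^+\}$ is convex and dense in $\xi^\perp$, so it equals $\xi^\perp$. Fix $M\in\mathbb N$.

STEP 1. We claim that some $(w,\ell)\in\mathcal V^+$ satisfies
$$\Pi Ew=0,\qquad\ell+M|Ew|<0.\tag{4.1}$$
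Consider the convex function
$$h(z):=\inf\{\ell+M|Ew-z|:\ (w,\ell)\in\mathcal V^+,\ \Pi Ew=\Pi z\},\qquad z\in\mathbb R^d.$$
It never equals $+\infty$. If the claim fails, then $h(0)\ge0$. In that case $h$ is finite everywhere and has a subgradient $-\zeta$ at $0$. For all $(w,\ell)\in\mathcal V^+$ we get
$$\ell\ge h(Ew)\ge-\langle\zeta,Ew\rangle.$$
Lemma 3.3 iii) gives a normal multiplier, contrary to the hypothesis.

STEP 2. Choose elements $(\tilde w_i,\tilde\ell_i)$ of $\mathcal V^+$ such that the points $\Pi E\tilde w_i$ are the vertices of a simplex that is a neighborhood of $0$ in $\xi^\perp$. With $(w,\ell)$ from (4.1), set $(w_i,\ell_i):=(w,\ell)+\eta(\tilde w_i,\tilde\ell_i)$. For small $\eta>0$,
$$\ell_i+M|Ew_i|<0\qquad\forall i.$$
The points $\Pi Ew_i$ are again the vertices of such a simplex $D$.

Apply Lemma 3.5 to these variations. For $b\in D$ with barycentric coordinates $\beta(b)$, let $x_{\varepsilon,b}$ and $J_{\varepsilon,b}$ be the trajectory and cost corresponding to $a=\varepsilon\beta(b)$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $b\in D$, the trajectory $x_{\varepsilon,b}$ is viable, lies in $O$, and satisfies
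$$J_{\varepsilon,b}+M|Ex_{\varepsilon,b}-y|<V_O(y).\tag{4.2}$$

STEP 3. Define $\Phi(0,b):=0$ and, for $\varepsilon>0$,
$$\Phi(\varepsilon,b):=b-\varepsilon^{-1}\Pi(Ex_{\varepsilon,b}-y).$$
By Lemma 3.5, $\Phi$ is continuous and tends to $0$ uniformly in $b$ as $\varepsilon\to0$. After decreasing $\varepsilon_0$, it maps $[0,\varepsilon_0]\times D$ into $D$. Let $Z$ be the connected set of fixed points given by Theorem 2.3.

On $Z$, the continuous map $(\varepsilon,b)\mapsto Ex_{\varepsilon,b}-y$ takes values in $\mathbb R\xi$. It vanishes when $\varepsilon=0$. It does not vanish when $\varepsilon>0$, since (4.2) would then contradict the definition of $V_O(y)$. Hence $\xi\ne0$, and the image of $Z$ contains a nondegenerate segment issuing from $0$.

By (4.2), there are therefore $\sigma_M\in\{-1,1\}$ and $s_M>0$ such that
$$V_O(y+s\sigma_M\xi)\le V_O(y)-Ms|\xi|\qquad\forall s\in(0,s_M).$$
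One of the two signs occurs for infinitely many $M$, which proves the lemma. □

*Proof of Theorem 4.1.* We first check that $V_O$ is measurable. Give the measurable controls the topology of convergence in measure. The pairs $(x,u)$ with $x\in W^{1,1}$ then form a Polish space. Those solving (1.1) with $x([0,1])\subset K$ form a closed subset, and $J$ is lower semicontinuous by Fatou's lemma. Thus each set $\{V_O<c\}$ is a continuous image of a Borel set. It is analytic, hence Lebesgue measurable.

Let $O$ run through a countable base of $W^{1,1}$, and let $\xi$ run through $\mathbb Q^d\setminus\{0\}$. Define $\mathcal N$ as the union of the null sets that Lemma 2.1 assigns to the pairs $(V_O,\xi)$.

A local minimizer of $(P_y)$ attains $V_O(y)$ for some $O$ in the base. If it is nonsingular and has no bottleneck, Proposition 3.4 lets us choose a nonzero rational $\xi\in\operatorname{Int}\mathcal R$. If $\mathcal R$ is a hyperplane, choose a rational $\xi\notin\mathcal R$. In both cases $\mathcal R+\mathbb R\xi=\mathbb R^d$. By Lemma 4.2, either the minimizer is normal or $y\in\mathcal N$. □

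**Remark 4.3.** With $\xi=0$, Lemma 4.2 recovers the usual criterion: a local minimizer with $\mathcal R=\mathbb R^d$ is normal. Theorem 4.1 provides one normal multiplier and does not assert that abnormal ones are absent. Unlike the normality results of [14], it needs differentiability in $x$.

## 5. Non Occurrence of the Lavrentiev Phenomenon

We shall use two further conditions.

(B) There is $\hat u\in\mathcal U$ such that $k_{\hat u}$ is bounded.

(G) $L\ge\phi(|f|)$ for some function $\phi$ with $\phi(s)/s\to+\infty$ as $s\to+\infty$.

Under (B) and (G), a normal trajectory is Lipschitz [12]. Indeed, comparison with $\hat u$ in (1.4) gives $\phi(|\bar x'|)\le C(1+|\bar x'|)$ a.e.

**Theorem 5.1.** *Assume (H) and (B). There is a countable union $\Sigma\subset\mathbb R^d$ of Lipschitz hypersurfaces with the following property.*

*Let $(\bar x,\bar u)$ be a nonsingular viable process without a bottleneck, with $y:=E\bar x\notin\Sigma$, and let $y_i\to y$. Then for large $i$ there are interior processes $(x_i,u_i)$, with $x_i$ Lipschitz, such that*
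$$Ex_i=y_i,\qquad x_i\to\bar x\ \text{ in }W^{1,1},\qquad J(x_i,u_i)\to J(\bar x,\bar u).$$
*If $\mathcal R=\mathbb R^d$, this holds without the restriction $y\notin\Sigma$.*

*Proof.* Let $O$ run through a countable base of $W^{1,1}\times\mathbb R$. Let $G_O$ be the set of data $Ex$ of the interior processes with $x$ Lipschitz and $(x,J(x,u))\in O$. Define $\Sigma$ as the union of the hypersurfaces that Lemma 2.2 assigns to the sets $\operatorname{Int}G_O$.

It suffices to show that $y\in\operatorname{Int}G_O$ whenever $(\bar x,J(\bar x,\bar u))\in O$. Take $\xi\in\operatorname{Int}\mathcal R$, with $\xi=0$ if $\mathcal R=\mathbb R^d$. Choose $d+1$ elements $(w_i,\ell_i)$ of $\mathcal V^+$ and $\delta>0$ such that the simplex $D$ with vertices $Ew_i$ contains $\xi+2\delta B$. For $b\in D$, let $(x_{\varepsilon,b},u_{\varepsilon,b})$ be the process of Lemma 3.5 with $a=\varepsilon\beta(b)$, where $\beta(b)$ denotes barycentric coordinates.

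Fix a sufficiently small $\varepsilon>0$. Then
$$|b-\varepsilon^{-1}(Ex_{\varepsilon,b}-y)|\le\delta/2\qquad\forall b\in D.$$
Moreover, these trajectories stay in a compact subset of $\operatorname{Int}K$, and together with their costs they form a compact subset of $O$.

Replace $u_{\varepsilon,b}$ by $\hat u$ on the set $\{k>j\}$, keeping the initial point. By (2.2) and Gronwall's lemma, for large $j$ the resulting trajectories $x^j_{\varepsilon,b}$ exist on $[0,1]$, are Lipschitz, and depend continuously on $b$. As $j\to\infty$ they converge to $x_{\varepsilon,b}$ in $W^{1,1}$, together with their costs, uniformly in $b$. For large $j$ they are therefore admissible in the definition of $G_O$.

For such $j$ and each $z\in\xi+\delta B$, the map
$$b\mapsto z+b-\varepsilon^{-1}(Ex^j_{\varepsilon,b}-y)$$
sends $D$ into itself. At a Brouwer fixed point, $Ex^j_{\varepsilon,b}=y+\varepsilon z$. We have shown that
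$$y+\varepsilon\big(\xi+\tfrac\delta2B\big)\subset\operatorname{Int}G_O\qquad\text{for all small }\varepsilon>0.$$
If $\xi=0$, this gives $y\in\operatorname{Int}G_O$ directly. Otherwise the same conclusion follows from $y\notin\Sigma$. □

**Corollary 5.2.** *Assume (H) and (B), and suppose that every viable process is nonsingular and has no bottleneck.*

i) *For $y$ outside countably many Lipschitz hypersurfaces, $V$ is upper semicontinuous at $y$, and $V(y)$ equals the infimum over Lipschitz trajectories lying in $\operatorname{Int}K$.*

ii) *For almost every $y$, all local minimizers of $(P_y)$ are normal. Under (G), their trajectories are Lipschitz.*

## 6. Systems without Bottlenecks

Let $\partial^*d(x)$ denote the reachable gradient at $x$ of the oriented distance to $K$. The *outward pointing condition* (4.5) of [14] is the following.

(OP) For each $R>0$ there are $M,\rho>0$ and a null set $\Gamma\subset[0,1]$ such that every $(t,x)\in[0,1]\times(\partial K\cap RB)$ has a neighborhood with this property. For $(s,z)$ in the neighborhood with $s\notin\Gamma$ and $z\in K$, and for $u\in U(s)$ with $\min_{\nu\in\partial^*d(z)}\langle\nu,f(s,z,u)\rangle\le0$, the tangent cone to $\overline{\operatorname{co}}\,f(s,z,U(s))$ at $f(s,z,u)$ contains some $v$ with
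$$|v|\le M,\qquad\min_{\nu\in\partial^*d(x)}\langle\nu,v\rangle\ge\rho.$$

The inward pointing condition (IP) is (OP) for $-f$. For a $C^1$ boundary and continuous compact velocity sets, (OP) only asks for a strictly outward velocity at each boundary point.

**Proposition 6.1.** *A viable process has no bottleneck in each of the following cases:*

i) *(OP) or (IP) holds;*

ii) *$\partial K$ is compact and $\int_0^1(|\bar x'|+|A|)\,dt\le\delta_K$, where $\delta_K>0$ depends only on $K$;*

iii) *$K+\mathbb R^n_+\subset K$ and the off-diagonal entries of $f_x$ are nonnegative.*

*Proof.* In case i), Theorem 4.1 of [14] states that (1.6) has a solution on $[0,1]$ for every viable pair and every integrable $A$.

In case ii), compactness and (2.1) give $\varepsilon>0$ with the following property. For each $x\in K$, some unit vector $e$ satisfies $e+\varepsilon B\subset\operatorname{Int}C_K(z)$ for all $z\in K\cap(x+\varepsilon B)$. Take $x=\bar x(0)$ and solve $w'=Aw$, $w(0)=e$. If $\delta_K$ is small, then $w\in\mathcal C$.

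In case iii), the solution of $w'=Aw$ with $w(0)=(1,\dots,1)$ has positive components, so it lies in $\mathcal C$. □

Thus Corollary 5.2 applies to the initial value problem under (H), (B) and (OP). After rescaling time, case ii) covers every system with bounded $f$ and $f_x$ on a sufficiently short horizon.

For the two-point problem, Lemma 3.3 i), applied to $\pm\zeta$ with $\lambda=0$ and $\mu=0$, shows that a singular process carries a nonzero solution of $-q'=A^*q$ with $q(t)\perp\mathcal T(t)$ a.e. This cannot happen, for instance, if no velocity set lies in an affine hyperplane. The small-time controllability assumed in [14, Theorem 5.2] is not needed.

We next consider mechanical systems, for which position constraints satisfy neither (IP) nor (OP):
$$\ddot z=Q(z)[\dot z,\dot z]+g(z)+D(z)u,\qquad z\in\Omega,\quad\dot z\in W,\quad u\in U,\quad\text{on }[0,T].\tag{6.1}$$
Here $Q(z)$ is bilinear, $D(z)$ is invertible, and $Q,g,D$ are $C^1$. The set $\Omega$ is closed and wedged, $W$ is closed and convex with $0\in\operatorname{Int}W$, and $U$ is compact and convex. We assume that the system can be held at rest with some margin:
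$$u_*(z):=-D(z)^{-1}g(z)\in\operatorname{Int}U\qquad\forall z\in\Omega.\tag{6.2}$$
Write $T=e^\theta$ and $v=\dot z$, and let $F(z,v,u)$ be the right side of the equation in (6.1). Rescaling time to $[0,1]$ gives
$$z'=e^\theta v,\qquad v'=e^\theta F(z,v,u),\qquad\theta'=0,\qquad K=\Omega\times W\times\mathbb R.$$

**Theorem 6.2.** *For this system, assume (6.2) and take any cost satisfying (H). Let the boundary datum be the image of $(z(0),v(0),z(1),v(1),\theta)$ under a surjective linear map. Then every viable process is nonsingular and has no bottleneck.*

*Proof.* Let $(z,v,\theta,u)$ be viable. By a partition of unity, the functions $\xi\in C^2$ with $\xi(t)\in\operatorname{Int}C_\Omega(z(t))$ for all $t$ form a nonempty open cone. For such $\xi$, put
$$w:=(\xi,\ -v+e^{-\theta}\xi',\ 1).$$
Since $F_v(z,v,u)v=2Q(z)[v,v]$, direct computation gives
$$w'-Aw=\big(0,\ 2e^\theta D(z)(\tilde u-u),\ 0\big),\qquad\tilde u=u_*(z)+O(\|\xi\|_{C^2}).$$
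For small $\xi$ we have $\tilde u(t)\in U$, so $w\in\mathcal S$. We also have $e^{-\theta}\xi'(t)\in\operatorname{Int}W$, so $w\in\mathcal C$.

As $\xi$ varies, the end values of the first two components of $w$ fill an open set. Multiplying $w$ by positive constants varies the last component too. Hence $\operatorname{Int}\mathcal R\ne\emptyset$, and Proposition 3.4 applies. □

In particular, under (6.2), the time-optimal motions of (6.1) are normal for almost every pair of end states. Outside countably many Lipschitz hypersurfaces of such pairs, the infimum of the time is unchanged if contact with the obstacles is forbidden.

The next examples concern initial value problems in the plane with $\varphi=0$. Put $\gamma(t):=(1-t)^{2/3}$, which belongs to $W^{1,2}$ but is not Lipschitz.

**Example 6.3** ($\Sigma$ is needed). Let $K=\{x_2\le0\}$, $U=\mathbb R$, $L=|f|^2$ and
$$f=\big(u,\ 1+\mathbf 1_{[1/2,1]}(t)(x_1-\gamma(t))^2\big).$$
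Then (H), (B), (G) and (OP) hold. If $x_2(0)=-1$, viability forces $x_1=\gamma$ on $[1/2,1]$. On this line of initial states $V$ is finite, and no viable trajectory is Lipschitz.

**Example 6.4** (bottlenecks must be excluded). Let $K=\{|x_2|\le1\}$, $U=\mathbb R^2$ and $L=|f|^2$. Take $f=u$ for $t<1/2$, and $f=(u_1,4+(x_1-\gamma(t))^2)$ for $t\ge1/2$. Viability forces $x_2(1/2)=-1$ and $x_1=\gamma$ on $[1/2,1]$. Every $y\in K$ has a minimizer, affine on $[0,1/2]$. No minimizer is Lipschitz, so none is normal.

**Example 6.5** ($\mathcal N$ can have full dimension). Let $K=\{x_2\le0\}$, $U=\mathbb R$ and $L=u^2$. Take $f=(u,1)$ for $t<1/2$, and $f=(0,g(x_1))$ for $t\ge1/2$, where $g$ is positive, strictly decreasing and $C^1$. Then (OP) holds.

Suppose that $g'(s)=0$, $y_1<s$ and $y_2=-(1+g(s))/2$. The constraint reduces to $x_1(1/2)\ge s$, so the minimizer has $u>0$ on $[0,1/2)$. For a normal multiplier, (1.3) and (1.5) would give $q_1\equiv0$, and (1.4) would give $u=0$. So $y\in\mathcal N$.

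Any compact null set $S\subset(0,\infty)$ can be made to consist of critical values of $g$. It suffices to take $(g^{-1})'=-h$, where $h:(0,\infty)\to[1,\infty]$ is continuous, locally integrable, infinite on $S$, and satisfies $h(r)\ge1/r$. Thus $\mathcal N$ can have Hausdorff dimension $2$.

## 7. Normality under the Viability Inequality

In this section $Ex=x(0)$. We make the following assumptions.

(P) For each $R>0$ there is $c\ge1$ such that $\langle\nu,z-x\rangle\le c|z-x|^2$ for all $x\in K\cap RB$, all unit $\nu\in N_K(x)$ and all $z\in K$.

(S) For each $x\in\partial K$ and each unit $\nu\in N_K(x)$, the function $H_0(t,\cdot,\cdot)$ is finite and has a Lipschitz gradient on a neighborhood of $(x,-\nu)$. The neighborhood and the Lipschitz constant do not depend on $t$.

(N) $H_0(t,x,-\nu)\ge0$ for all $t\in[0,1]$, $x\in\partial K$ and $\nu\in N_K(x)$.

Condition (P) is prox-regularity. It holds for convex sets and for transversal intersections of $C^{1,1}$ domains. Condition (N) is Nagumo's inequality. For continuous compact velocity sets, it is necessary for a viable trajectory to start from every time and every point of $K$.

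For example, let $f=g(t,x)+D(t,x)u$ with $|u|\le1$. Then (S) holds if $g$ and $D$ are uniformly $C^{1,1}$ in $x$ and $|D^*\nu|$ is bounded away from zero on unit normals. Condition (N) reads $\langle\nu,g\rangle\le|D^*\nu|$.

**Theorem 7.1.** *Assume (H), (P), (S) and (N), and let $y\in\operatorname{Int}K$. Then no viable process starting at $y$ has an abnormal multiplier. Consequently, every local minimizer of $(P_y)$ is normal. Under (B), the conclusion of Theorem 5.1 holds for every viable process starting at $y$.*

*Proof.* The consequences follow from the first assertion by Proposition 3.4 iii), Remark 4.3 and Theorem 5.1. To prove the first assertion, let $(x,u)$ be a viable process with a multiplier for which $\lambda=0$. The function $q$ is right continuous, and
$$dq=-A^*q\,dt+\nu\,d\mu,\qquad q(1)=0.$$
We shall show that
$$-q(t)\in N_K(x(t))\tag{7.1}$$
for all $t\in[0,1]$. This holds at $t=1$, and $N_K$ has closed graph. So it suffices to assume (7.1) at some $\tau>0$ and to prove it for all $t<\tau$ close to $\tau$.

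STEP 1. The vector $-q(\tau-)=-q(\tau)+\nu(\tau)\mu(\{\tau\})$ belongs to $N_K(x(\tau))$. By changing the atom at $\tau$, we may assume that $q(\tau)=0$, without altering $q$ on $[0,\tau)$. Put $m(t):=\mu((t,\tau])$. Gronwall's lemma gives
$$q(t)=-\int_{(t,\tau]}\nu\,d\mu+o(m(t))\qquad\text{as }t\to\tau-.\tag{7.2}$$
If $m$ vanishes near $\tau$, so does $q$, and we are done. Assume therefore that $m>0$ on $[0,\tau)$.

For each $e\in\operatorname{Int}C_K(x(\tau))$, the product $\langle\nu,e\rangle$ is bounded above by a negative constant near $\tau$. Hence (7.2) gives
$$c_0m\le|q|\le2m$$
near $\tau$, for some $c_0>0$. It also shows that all cluster points of $-q/|q|$ as $t\to\tau-$ lie in $N_K(x(\tau))$.

STEP 2. Let $c$ be the constant of (P) along $x$. For a constant $\kappa>0$ to be fixed below, set
$$\Lambda(t):=2c\,m(t)+\kappa\int_t^\tau m(s)\,ds,$$
$$\psi(t,z):=\langle q(t),x(t)-z\rangle-\Lambda(t)|z-x(t)|^2,\qquad\Psi(t):=\max_{z\in K}\psi(t,z).$$
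Then $\Psi\ge0$ and $\Psi(\tau)=0$. For $t$ close to $\tau$, we have $2cm\le\Lambda\le3cm$.

Let $z(t)$ be a maximizer, and put $\Delta:=z(t)-x(t)$. Since $\Psi\geq0$,
$$2c\,m|\Delta|^2\le-\langle q,\Delta\rangle.$$
In particular $|\Delta|\le1$. By (7.2) and (P), the right side is at most $m\,(c|\Delta|^2+o(1))$. Therefore $\Delta\to0$ as $t\to\tau-$.

STEP 3. Maximality of $z(t)$ gives $-(q+2\Lambda\Delta)\in N_K(z(t))$. By (N),
$$H_0(t,x+\Delta,q+2\Lambda\Delta)\ge0.$$
For a.e. $t$, the function $H_0(t,\cdot,\cdot)-\langle\cdot,f(t,\cdot,u(t))\rangle$ is nonnegative and vanishes at $(x(t),q(t))$. So the gradient of $H_0$ at this point is $(A^*q,x')$.

By Steps 1 and 2, $q/|q|$ approaches the compact set of unit inner normals at $x(\tau)$, and $\Lambda\Delta=o(|q|)$. Condition (S) and homogeneity in $q$ now give, for a.e. $t$ close to $\tau$,
$$0\le\langle q,x'\rangle+\langle A^*q,\Delta\rangle+2\Lambda\langle x',\Delta\rangle+C\Big(|q|+\frac{4\Lambda^2}{|q|}\Big)|\Delta|^2,\tag{7.3}$$
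where $C$ does not depend on $\kappa$. Choose $\kappa:=C(2+36c^2/c_0)$. The last term of (7.3) is then at most $\kappa m|\Delta|^2$.

STEP 4. For fixed $z\in K$,
$$d\psi(t,z)=\omega(t,z)\,dt+\big(2c|z-x|^2-\langle\nu,z-x\rangle\big)d\mu,$$
where
$$\omega(t,z):=\langle q,x'\rangle+\langle A^*q,z-x\rangle+2\Lambda\langle x',z-x\rangle+\kappa m|z-x|^2.$$
The coefficient of $d\mu$ is nonnegative by (P). Hence, for $t<t'\le\tau$,
$$\Psi(t')-\Psi(t)\ge\int_t^{t'}\omega(s,z(t))\,ds.\tag{7.4}$$

The function $\omega$ is a polynomial in $z$ with integrable coefficients, and $z(t)$ is bounded. By (7.4), $\Psi$ is the sum of a nondecreasing function and an absolutely continuous one. At almost every Lebesgue point of the coefficients, (7.3) and (7.4) give $\Psi'(t)\ge\omega(t,z(t))\ge0$. Thus $\Psi$ is nondecreasing, and $\Psi(t)\le\Psi(\tau)=0$.

This says that $\langle-q(t),z-x(t)\rangle\le\Lambda(t)|z-x(t)|^2$ for all $z\in K$, which implies (7.1) at $t$. So (7.1) holds on $[0,1]$.

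STEP 5. Return to the original multiplier. Since $x(0)\in\operatorname{Int}K$, (7.1) gives $p(0)=q(0)=0$, and hence $\zeta=0$. Suppose that $\mu\ne0$, and let $t_0:=\min\operatorname{supp}\mu$. Then $q=0$ on $[0,t_0)$. As in (7.2), for $t\ge t_0$ close to $t_0$,
$$q(t)=\int_{[t_0,t]}\nu\,d\mu+o\big(\mu([t_0,t])\big).$$
Take $e\in\operatorname{Int}C_K(x(t_0))$. Take $t>t_0$ close to $t_0$, or $t=1$ if $t_0=1$. Then $\langle q(t),e\rangle<0$ and $e\in C_K(x(t))$, which contradicts (7.1). So $\mu=0$, and the multiplier is not abnormal. □

**Proposition 7.2.** *For each $\alpha\in(0,1)$, Theorem 7.1 fails if the gradient in (S) is only required to be $\alpha$-Hölder continuous. Indeed, there is then an autonomous problem with an interior initial state and a global minimizer that is not normal.*

*Proof.* Let $r:=1+1/\alpha>2$. Choose a smooth $\chi$ with $0\le\chi(s)\le\min\{s^2,1\}$ and $\chi(s)=s^2$ for $|s|\le1/2$. Consider
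$$x_1'=u,\qquad x_2'=-\chi(x_1)-|u|^r,\qquad|u|\le1,\qquad K=\{x_2\ge-x_1^2\}.$$
Condition (P) is clear. Condition (N) follows by taking for $u$ the projection of $x_1$ onto $[-1,1]$. For $q_2>0$, the maximizing control in $H_0$ is an $\alpha$-Hölder function of $q_1/q_2$. So $H_0$ is locally $C^{1,\alpha}$ there.

Put $\rho:=r\,(\chi/(r-1))^{1-1/r}$. Young's inequality gives $\chi+|u|^r\ge\rho u$, with equality exactly when $u=(\chi/(r-1))^{1/r}$. Since $r>2$, the equation $x_1'=(\chi(x_1)/(r-1))^{1/r}$ has a solution
$$\bar x_1(t)=c_1\operatorname{sgn}(t-\tfrac12)\,|t-\tfrac12|^{r/(r-2)},\qquad0<c_1<1.$$
Set $\bar u:=\bar x_1'$ and $\bar x_2:=-\int_0^{\bar x_1}\rho$. This process is viable, because $\rho(s)\le2s$ on $[0,1]$. It lies in $\operatorname{Int}K$ on $[0,1/2)$.

Suppose that a viable trajectory from $\bar x(0)$ reaches the axis $x_1=0$. At the first such time $x_2\ge0$, so equality must hold in Young's inequality until then. Hence the trajectory agrees with $\bar x$ on $[0,1/2]$.

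Take $L=\min\{x_1,0\}^2$ and $\varphi=M(x_1(1)-\bar x_1(1))^2$. Trajectories that never reach the axis cost at least $M\bar x_1(1)^2$. So $(\bar x,\bar u)$ is a global minimizer for large $M$.

For a normal multiplier, on $(0,1/2)$ the component $q_2$ is constant, (1.4) gives $q_1=q_2\rho(\bar x_1)$, and (1.3) gives $q_1'=q_2\chi'(\bar x_1)+2\bar x_1$. But $(\rho(\bar x_1))'=\chi'(\bar x_1)$. Hence $\bar x_1=0$ on $(0,1/2)$, a contradiction. □

## 8. Construction of the Perturbed Trajectories

We use spike variations spread over the whole interval (compare [18]), arranged to depend continuously on the parameter.

*Proof of Lemma 3.5.* We may assume that the given variations are generated by one list of controls $v_j\in\mathcal U$, with weights $c_{ij}\ge0$. Put $\hat f:=(f,L)$ and
$$\alpha_j:=\sum_ia_ic_{ij},\qquad g_j:=\hat f(t,\bar x,v_j)-\hat f(t,\bar x,\bar u),\qquad k:=k_{\bar u}+\sum_jk_{v_j}.$$
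Take $a$ so small that $\sum\alpha_j\le1$. For real $N>0$, let $I_j$ be the set of $t\in[0,1]$ for which the fractional part of $Nt$ lies in $[\alpha_1+\dots+\alpha_{j-1},\,\alpha_1+\dots+\alpha_j)$. These sets are disjoint.

For every $g\in L^1$,
$$\sup_{t\in[0,1]}\Big|\int_0^t(\mathbf 1_{I_j}-\alpha_j)\,g\,ds\Big|\to0\qquad\text{as }N\to\infty,\tag{8.1}$$
uniformly in $a$. This is immediate for step functions and follows in general by density. Choose $N=N(|a|)$, continuous for $a\ne0$, so large that the quantity in (8.1) is at most $|a|^2$ for $g=g_j$ and $g=k$, for every $j$. Then $\int_{I_j}k=O(|a|)$.

Let $u_a:=v_j$ on $I_j$ and $u_a:=\bar u$ elsewhere. Property iii) is clear. Let $x_a$ solve (1.1) with control $u_a$ and initial point $\bar x(0)+\sum a_iw_i(0)$. By (2.2) and Gronwall's lemma, for small $a$ this solution exists on $[0,1]$ and satisfies $\|x_a-\bar x\|_\infty=O(|a|)$. The same estimate, together with iii), gives the continuity asserted in i).

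By differentiability, (2.2) and dominated convergence,
$$\hat f(t,x_a,u_a)=\hat f(t,\bar x,\bar u)+\hat f_x(t,\bar x,\bar u)(x_a-\bar x)+\sum_j\mathbf 1_{I_j}g_j+e_a,\qquad\|e_a\|_{L^1}=o(|a|).$$
After integration over $[0,t]$, we may replace $\mathbf 1_{I_j}$ by $\alpha_j$, with an error $O(|a|^2)$ uniform in $t$. Gronwall's lemma then yields the expansion of $x_a$ in ii). The last component of the identity and the differentiability of $\varphi$ yield the expansion of the cost.

Finally, apply Lemma 3.2 i) to the convex hull of the $w_i$. Together with ii), it shows that $x_a([0,1])\subset\operatorname{Int}K$ for small $a\ne0$. □
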